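# Kernel Ridge Weights as Probabilities: Design-Free Locality and Thresholded Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Bayesian inference represents a posterior by signed weights. To obtain a probability distribution, one commonly sets the negative weights to zero and rescales the rest. We study this operation on continuous spaces, where the discarded mass need not be small. Our main result is a pair of inequalities for the absolute values of Matérn ridge weights, valid for every design in every dimension. Their average over a geometric grid of ridge parameters has bounded operator norm, and their first spatial moment is summable over the grid. Consequently, the thresholded weights estimate conditional distributions consistently for every joint law, at all but a vanishing fraction of grid values or after validation. Under continuity no value has to be excluded. The Gaussian kernel, in contrast, can fail at all ridge parameters in the same range, even without noise. We extend the positive results to kernel Bayes' rule and, uniformly in time, to kernel filtering with smooth mixing dynamics and an arbitrary observation model.

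## 1 Introduction

Conditional kernel embeddings [2] and kernel Bayes' rule [3] describe a distribution by weights on a training sample. These weights come from ridge regression and can be negative, which obstructs sampling and destroys the monotonicity of Bellman operators. Grünewälder et al. [4] normalized them for Markov decision processes and proved consistency on finite spaces. For partially observed processes (POMDPs), Nishiyama et al. [5] replaced both predictive and posterior weights by their normalized positive parts. We call this operation *thresholding*.

Song, Zhu and Ren [1] singled out its consistency as an open problem. They justified discarding negative *prior* weights on finite state spaces and raised the question of weakening finiteness. Xu et al. [6] handled continuous states when the density ratio is smooth. Both proofs work because the negative prior mass tends to zero, and both leave the *posterior* weights signed. Posterior weights approximate a point mass at the observation, and their negative part need not vanish. Even the limiting kernel of the cubic smoothing spline has negative lobes [8], and experiments in [7] show that truncation can spoil an accurate embedding.

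Instead of bounding the size of the negative weights, we ask where the weights lie. Take any $x_1,\dots,x_n\in\mathbb R^d$ with Matérn Gram matrix $K_X$. Let $|H_j|$ be the entrywise absolute value of the hat matrix $K_X(K_X+n2^{-j}I)^{-1}$. We prove that
$$
\Big\|\frac1J\sum_{j=1}^J|H_j|\Big\|_{\rm op}\le C,
\qquad
\sum_{j\in\mathbb Z}\ \frac1n\sum_{i,l}|x_i-x_l|\,|H_j|_{il}\le C, \tag{1}
$$
where $C$ depends only on the dimension and the smoothness of the kernel. Classical locality results require a regular design density [8, 9] or quasi-uniform points [10]. The closest design-free result we know is Shadrin's bound for spline projections [11], which is one-dimensional.

The inequalities have three consequences. First, thresholded Matérn weights with a validated ridge parameter are universally consistent. Such guarantees are known for nonnegative local averaging rules [12, 13, 14], but those results do not cover ridge weights. Second, fully thresholded kernel Bayes' rule is consistent for every likelihood and every prior with a square-integrable density ratio. Third, the thresholded belief update of [5] tracks the exact filter uniformly in time when the dynamics are smooth and mixing. The last two statements hold at most grid values of the ridge parameter. We also show that thresholding can be inconsistent for the Gaussian kernel.

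## 2 Preliminaries

### 2.1 Kernel embeddings

The observation $X$ takes values in $\mathbb R^d$ and the state $Y$ in a standard Borel space $\mathcal Y$. We have an i.i.d. sample $\{(x_i,y_i)\}_{i=1}^n$ from their joint law $p$.

On $\mathcal Y$ we use a separable reproducing kernel Hilbert space (RKHS) $\mathcal H_{\mathcal Y}$ with measurable feature map $\psi$ and $\|\psi\|\le1$. Its Gram matrix is $G_Y$, and $\mathcal C_{YY}=\mathbb E[\psi(Y)\otimes\psi(Y)]$. The conditional embedding is $m(x)=\mathbb E[\psi(Y)\mid X=x]$.

On $\mathbb R^d$ we use a kernel $k$ with RKHS $\mathcal H_{\mathcal X}$, feature map $\phi$ and Gram matrix $K_X$, and we write $K_{:x}=(k(x_i,x))_i$. Except in Theorem 3, $k$ is the Matérn kernel of any smoothness $\nu>0$:
$$
k(x,x')=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-u}e^{-|x-x'|^2/(4u)}\,du. \tag{2}
$$
Other length scales follow by rescaling the inputs. The case $\nu=1/2$ is the Laplace kernel.

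### 2.2 Kernel Bayes' rule with thresholding

For $v\in\mathbb R^n$ put $\bar v_i=v_i^+/\sum_lv_l^+$, taking $\bar v$ uniform if the denominator is zero. Given an estimate $\hat\pi$ of the prior embedding and ridge parameters $\eta,\lambda>0$, set
$$
\beta=(G_Y+n\eta I)^{-1}(\hat\pi(y_i))_i,\qquad
\alpha(x)=\big(K_X+\lambda\,{\rm diag}(1/\bar\beta)\big)^{-1}K_{:x}. \tag{3}
$$
Indices with $\bar\beta_i=0$ are dropped. The posterior estimate is the probability measure $\sum_i\bar\alpha_i(x)\delta_{y_i}$, with embedding
$$
\hat\mu_\lambda(x)=\sum_i\bar\alpha_i(x)\psi(y_i). \tag{4}
$$
The estimator of [1] uses $\beta^+$ in place of $\bar\beta$ and $\alpha$ in place of $\bar\alpha$.

### 2.3 Equivalent kernels

A *design* is a nonzero finite measure $q$ on $\mathbb R^d$. Its equivalent kernel is
$$
w^q_\lambda(x,x')=\langle\phi(x),(\mathcal C_q+\lambda)^{-1}\phi(x')\rangle,\qquad \mathcal C_q=\int\phi\otimes\phi\,dq .
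$$
This is the integral kernel of $T(T+\lambda)^{-1}$, where $T$ is the integral operator of $k$ on $L^2(q)$. For $q=\sum_i\bar\beta_i\delta_{x_i}$ we have $\alpha_i(x)=\bar\beta_iw^q_\lambda(x,x_i)$.

Write $w=w^q_\lambda$ and $s(x)=\lambda w(x,x)$. Since $0<k\le1$ and $k(x,x)=1$,
$$
Z(x):=\int w^+(x,x')\,dq(x')\ \ge\ \int w(x,x')k(x',x)\,dq(x')=1-s(x)>0. \tag{5}
$$
The thresholded equivalent kernel is $\bar w(x,x')=w^+(x,x')/Z(x)$.

## 3 Kernel ridge regression as local averaging

### 3.1 Design-free inequalities

In filtering, the design changes with the prior at every step. We therefore allow bounded reweighting. Fix $B\ge1$ and, for $F\ge0$, define
$$
S_\lambda(q;F)=\sup_{q/B\le q'\le Bq}\ \iint|w^{q'}_\lambda(x,x')|\,F(x,x')\,dq'(x)\,dq'(x').
$$

**Theorem 1** (Proof in Appendix). *There is a constant $C=C(d,\nu,B)$ such that the following hold for every probability measure $q$ on $\mathbb R^d$.*

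*(a)* $\displaystyle\sum_{j\in\mathbb Z}S_{2^{-j}}(q;|x-x'|)\le C$.

*(b) For all $J\ge1$ and all nonnegative $f,g\in L^2(q)$,*
$$\frac1J\sum_{j=1}^JS_{2^{-j}}(q;f\otimes g)\le C\|f\|_{L^2(q)}\|g\|_{L^2(q)}.$$

*(c) If probability measures $q_n$ converge weakly to $q$, ${\rm supp}\,q_n\subseteq{\rm supp}\,q$ and $\lambda_n\to0$, then $S_{\lambda_n}(q_n;|x-x'|)\to0$.*

Taking $q$ to be an empirical measure gives (1). The design may be unbounded, clustered at many scales, or concentrated on a manifold or a fractal.

The proof adds the Gaussian components of (2) one length scale at a time, in the spirit of operator-adapted multiresolution [15]. Commutator estimates of Combes–Thomas type [16] localize each increment in space. The key step is to show that each localized increment has bounded total size over *all* ridge parameters. For this we use a chaining argument related to that of Christ and Kiselev [17]. Only $O(J)$ dyadic length scales matter when $\lambda\ge2^{-J}$, which gives (b).

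### 3.2 Consistency of the thresholded weights

We first consider conditional embeddings, for which $\bar\beta_i=1/n$ and $\alpha(x)=(K_X+n\lambda I)^{-1}K_{:x}$. Let
$$\mathcal R_n(\lambda)=\mathbb E\|\hat\mu_\lambda(X)-m(X)\|,$$
where $X\sim p_X$ is independent of the sample.

**Theorem 2** (Proof in Appendix). *Let $p$ be any joint law.*

*(a) If $J_n\to\infty$ and $2^{J_n}\le n$, then $J_n^{-1}\sum_{j=1}^{J_n}\mathcal R_n(2^{-j})\to0$.*

*(b) If $m$ is continuous on ${\rm supp}\,p_X$, then $\mathcal R_n(\lambda_n)\to0$ whenever $\lambda_n\to0$ and $n\lambda_n\to\infty$.*

By Markov's inequality, (a) gives consistency at all but a vanishing fraction of the grid. The weights do not depend on $\psi$, so the theorem also applies with $\psi=\mathbf 1_A$ and covers the conditional probability of any event $A$. Validation finds a good grid value.

**Corollary 1** (Proof in Appendix). *With $J_n$ as in (a), let $\hat\lambda\in\{2^{-1},\dots,2^{-J_n}\}$ minimize the mean of $\|\psi(y)-\hat\mu_\lambda(x)\|^2$ over an independent sample of size $n$. Then $\mathbb E\|\hat\mu_{\hat\lambda}(X)-m(X)\|^2\to0$ for every $p$.*

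### 3.3 Failure of the Gaussian kernel

Universality of the kernel is not enough for these conclusions.

**Theorem 3** (Proof in Appendix). *Let $k(x,x')=e^{-\gamma|x-x'|^2/2}$ with any fixed $\gamma>0$. Let $X$ be uniform on the unit sphere $S^3\subset\mathbb R^4$, and take $Y=X$, $\psi=\phi$ and $\bar\beta_i=1/n$. There is $c>0$ such that, with probability tending to one,*
$$\inf_{1/n\le\lambda\le1}\ \inf_{x\in S^3}\|\hat\mu_\lambda(x)-m(x)\|\ge c .$$

Here the state is observed exactly, yet no way of choosing $\lambda$ in this range recovers it. Gaussian ridge regression acts almost like a sharp spectral cutoff, and such cutoffs are known to lose locality [18].

## 4 Kernel Bayesian inference with probability weights

Let $\pi$ be a prior with embedding $\pi_Y$. Put $p^\pi(dx,dy)=p(dx\mid y)\pi(dy)$, and let $\mu^\pi(x)$ be the posterior embedding.

**Theorem 4** (Proof in Appendix). *Assume that $\mathcal H_{\mathcal Y}$ is dense in $L^2(p_Y)$, that $\pi$ has a density in $L^2(p_Y)$, and that $\|\hat\pi-\pi_Y\|=O_p(n^{-1/2})$. Let $\eta_n\to0$, $n\eta_n^2\to\infty$, $J_n\to\infty$ and $16^{J_n}=o(n\eta_n)$. Then, for every likelihood, the estimator (3)–(4) satisfies*
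$$\frac1{J_n}\sum_{j=1}^{J_n}\int\|\hat\mu_{2^{-j}}(x)-\mu^\pi(x)\|\,dp^\pi_X(x)\to0\quad\text{in probability.}$$

Unlike the results of [1, 6], this concerns a posterior that is a probability measure. It requires no smoothness of the density ratio or of the posterior.

Next consider a hidden Markov model with $Y_0\sim p_Y$, transition density $\rho(y,y')$ with respect to $p_Y$, and observations $X_t\sim p(\cdot\mid Y_t)$ for $t\ge1$. The training data are i.i.d. triples $(x_i,y_i,y_i')$, where $y_i'$ is a successor of $y_i$. The test sequence is independent of them. Let $\mu_t=\mathbb E[\psi(Y_t)\mid X_1,\dots,X_t]$, and let $\hat\mu_{t,\lambda}$ be the thresholded kernel filter, written out in Appendix A.1.

**Theorem 5** (Proof in Appendix). *Assume that $\mathcal C_{YY}$ is injective, $\rho\in\mathcal H_{\mathcal Y}\otimes\mathcal H_{\mathcal Y}$, and $1/\kappa\le\rho\le\kappa$ for some $\kappa$. Let $\eta_n\to0$ and $n\eta_n^4\to\infty$.*

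*(a) If $J_n\to\infty$ and $16^{J_n}=o(n)$, then for every observation model*
$$\frac1{J_n}\sum_{j=1}^{J_n}\ \sup_{t\ge1}\mathbb E\|\hat\mu_{t,2^{-j}}-\mu_t\|\to0 .$$

*(b) Suppose that $\mathcal Y$ is Polish, $\psi$ is continuous, and $x\mapsto p(dy\mid x)$ is weakly continuous on ${\rm supp}\,p_X$. Then $\sup_t\mathbb E\|\hat\mu_{t,\lambda_n}-\mu_t\|\to0$ whenever $\lambda_n\to0$ and $n\lambda_n^4\to\infty$.*

The observations need not have a density. They may, for example, be noiseless images of a low-dimensional state.

## 5 Conclusions

For every design, Matérn ridge weights are local and, on average over the ridge parameter, stable in absolute value. This justifies turning them into probabilities in conditioning, Bayes' rule and filtering. The same operation can fail for the Gaussian kernel.

We have not determined whether Theorem 1(b) holds without averaging. For a single $\lambda\le 1/2$, our proof gives the bound $C\log(1/\lambda)$. Removing this logarithm would remove the exceptional grid values for discontinuous conditional laws.

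## References

[1] Y. Song, J. Zhu, Y. Ren. Kernel Bayesian inference with posterior regularization. NIPS, 2016.

[2] L. Song, J. Huang, A. Smola, K. Fukumizu. Hilbert space embeddings of conditional distributions with applications to dynamical systems. ICML, 2009.

[3] K. Fukumizu, L. Song, A. Gretton. Kernel Bayes' rule: Bayesian inference with positive definite kernels. JMLR, 2013.

[4] S. Grünewälder, G. Lever, L. Baldassarre, M. Pontil, A. Gretton. Modelling transition dynamics in MDPs with RKHS embeddings. ICML, 2012.

[5] Y. Nishiyama, A. Boularias, A. Gretton, K. Fukumizu. Hilbert space embeddings of POMDPs. UAI, 2012.

[6] L. Xu, Y. Chen, A. Doucet, A. Gretton. Importance weighting approach in kernel Bayes' rule. arXiv:2202.02474.

[7] M. Kanagawa, Y. Nishiyama, A. Gretton, K. Fukumizu. Filtering with state-observation examples via kernel Monte Carlo filter. Neural Computation, 2016.

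[8] B. Silverman. Spline smoothing: the equivalent variable kernel method. Ann. Statist., 1984.

[9] D. Nychka. Splines as local smoothers. Ann. Statist., 1995.

[10] T. Hangelbroek, F. Narcowich, J. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. SIAM J. Math. Anal., 2010.

[11] A. Shadrin. The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence. Acta Math., 2001.

[12] C. Stone. Consistent nonparametric regression. Ann. Statist., 1977.

[13] C. Dombry, T. Modeste, R. Pic. Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975.

[14] A. Tamás, B. Csáji. Recursive estimation of conditional kernel mean embeddings. arXiv:2302.05955.

[15] H. Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. SIAM Review, 2017.

[16] J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm. Math. Phys., 1973.

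[17] M. Christ, A. Kiselev. Maximal functions associated to filtrations. J. Funct. Anal., 2001.

[18] M. Pinsky. Pointwise Fourier inversion and related eigenfunction expansions. Comm. Pure Appl. Math., 1994.

[19] B. Simon. *Trace Ideals and Their Applications*, 2nd ed. AMS, 2005.

[20] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

[21] F. Le Gland, N. Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. Ann. Appl. Probab., 2004.

[22] G. Birkhoff. Extensions of Jentzsch's theorem. Trans. AMS, 1957.

## A Appendix

### A.1 Kernel filtering

Let $\hat{\mathcal C}=\frac1n\sum_i\psi(y_i)\otimes\psi(y_i)$ and $\hat{\mathcal C}_+=\frac1n\sum_i\psi(y_i')\otimes\psi(y_i)$. The filter starts from $\hat\mu_0=\frac1n\sum_i\psi(y_i)$. At time $t$ it forms the predicted embedding $\hat\pi=\hat{\mathcal C}_+(\hat{\mathcal C}+\eta)^{-1}\hat\mu_{t-1}$, and obtains $\hat\mu_t$ from (3)–(4) at $x=X_t$. The prior weights are therefore
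$$
\beta_i=\tfrac1n(\hat A\hat\mu_{t-1})(y_i),\qquad \hat A=(\hat{\mathcal C}+\eta)^{-1}\hat{\mathcal C}_+(\hat{\mathcal C}+\eta)^{-1}. \tag{6}
$$

### A.2 Proofs

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\|\cdot\|_q=\|\cdot\|_{L^2(q)}$. We begin with two lemmas about a single length scale.

Let $\sigma>0$ be smooth and integrable on $\mathbb R^d$. Assume that $\omega_l=\partial_l\sigma/(2\sigma)$ satisfies
$$
|\partial^\gamma\omega_l(\xi)|\le c_\gamma\langle\xi\rangle^{-1}\quad\text{for all $l\le d$ and all multi-indices }\gamma. \tag{7}
$$
For a design $q$, define $U:L^2(d\xi)\to L^2(q)$ by
$$Uh(x)=\int e^{ix\cdot\xi}\sqrt{\sigma(\xi)}\,h(\xi)\,d\xi .$$
Then $UU^*$ is the integral operator of the kernel with spectral density $\sigma$. Put
$$E_\lambda=\lambda(U^*U+\lambda)^{-1},\qquad Q_\lambda=\lambda^{-1/2}UE_\lambda=\lambda^{1/2}(UU^*+\lambda)^{-1}U .$$
Let $W^N$ be the $L^2$ Sobolev space of integer order $N$ in the variable $\xi$. The constants in Lemmas 1 and 2 depend only on $d$, $N$ and the $c_\gamma$. In particular they do not depend on $q$ or $\lambda$.

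**Lemma 1.** *If $(U^*U+\lambda)e=\lambda h+U^*f$, then for every $N\ge0$*
$$\|e\|_{W^N}+\lambda^{-1/2}\|\langle x\rangle^NUe\|_q\le C\big(\|h\|_{W^N}+\lambda^{-1/2}\|\langle x\rangle^Nf\|_q\big).$$

*Proof.* Suppose first that $q$ has compact support. By (7), each derivative of $\sqrt\sigma$ is bounded by a multiple of $\sqrt\sigma$. Hence $U^*$ maps into every $W^N$, and $e=h+\lambda^{-1}U^*(f-Ue)$ is as smooth as $h$.

Set $M_l=i(\partial_l+\omega_l)$ and $\tilde M_l=i(\partial_l-\omega_l)$. Integration by parts gives $x_lU=UM_l$, and differentiation gives $U^*x_l=\tilde M_lU^*$. Thus $U^*UM_l=\tilde M_lU^*U$, and for $h\in W^N$,
$$
(U^*U+\lambda)M_l^Ne=\lambda\big[\tilde M_l^Nh+(M_l^N-\tilde M_l^N)e\big]+U^*(x_l^Nf). \tag{8}
$$

For $N=0$, the lemma follows by pairing the equation with $e$. For the induction step, apply the bound of order $N$ both to $e$ and to $M_le$, using (8) with exponent one. The operator $M_l-\tilde M_l=2i\omega_l$ is bounded on $W^N$. We obtain bounds on $\|\partial_le\|_{W^N}$ and $\lambda^{-1/2}\|\langle x\rangle^Nx_lUe\|_q$, which give order $N+1$.

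For general $q$, restrict it to increasing balls. The solutions $e$ converge in $L^2$, so the functions $Ue$ converge uniformly. Lower semicontinuity of the Sobolev norm and Fatou's lemma finish the proof. ∎

**Lemma 2.** *For every $N\ge1$,*
$$\int_0^\infty\|\langle x\rangle^NQ_\lambda h\|_q^2\,\frac{d\lambda}\lambda\le C\|h\|^2_{W^{N(d+1)}}.$$

*Proof.* By the same approximation, assume that $q$ has compact support. Normalize $\|h\|_{W^{N(d+1)}}=1$ and put $e_\lambda=E_\lambda h$. The spectral theorem gives, for each fixed $v$,
$$
\int_0^\infty\|Q_\lambda v\|_q^2\,\frac{d\lambda}\lambda=\int_0^\infty\langle v,U^*U(U^*U+\lambda)^{-2}v\rangle\,d\lambda\le\|v\|^2. \tag{9}
$$
Fix $l$ and let $D=M_l^N-\tilde M_l^N$. By (8),
$$x_l^NQ_\lambda h=Q_\lambda\tilde M_l^Nh+Q_\lambda De_\lambda .$$
In view of (9), it suffices to bound the last term. We cannot apply (9) to it directly, because $e_\lambda$ varies with $\lambda$.

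**Step 1: functions of $\lambda$ with few values.** The leading terms in $D$ cancel. Hence $D=\sum_{r<N}b_r(\xi)\partial_l^r$, where each $b_r$ is a polynomial without constant term in $\omega_l$ and its derivatives. By (7), $|b_r|\le C\langle\xi\rangle^{-1}$.

The Kato–Seiler–Simon inequality [19, Thm. 4.1] states that, for $2\le t<\infty$, the operator $f(\xi)g(-i\nabla)$ has Schatten $t$-norm at most $\|f\|_{L^t}\|g\|_{L^t}$. The operator $D\langle-i\nabla\rangle^{-N}$ is a finite sum of such operators with $|f|,|g|\le C\langle\cdot\rangle^{-1}\in L^{d+1}$. Therefore $D:W^N\to L^2$ has Schatten $(d+1)$-norm at most $C$. By Hölder's inequality for its singular values, any orthonormal system $(u_i)$ in $W^N$ of size at most $R$ satisfies
$$\sum_i\|Du_i\|^2\le CR^{1-2/(d+1)}.$$

Now let $\lambda\mapsto v_\lambda$ take at most $R$ values, each of $W^N$ norm at most $\epsilon$. For an orthonormal basis $(u_i)$ of their span, $\|Q_\lambda Dv_\lambda\|_q^2\le\epsilon^2\sum_i\|Q_\lambda Du_i\|_q^2$. So (9) yields
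$$
\Big(\int_0^\infty\|Q_\lambda Dv_\lambda\|_q^2\,\frac{d\lambda}\lambda\Big)^{1/2}\le C\epsilon R^{\frac12-\frac1{d+1}}. \tag{10}
$$

**Step 2: chaining.** Put $F(\lambda)=\langle h,E_\lambda h\rangle\in(0,1]$. For $\lambda<\lambda'$ we have $0\preceq E_{\lambda'}-E_\lambda\preceq I$, and hence
$$\|e_{\lambda'}-e_\lambda\|^2\le F(\lambda')-F(\lambda).$$
For $j\ge0$, partition $(0,\infty)$ into the preimages under $F$ of the intervals $(i4^{-j},(i+1)4^{-j}]$. These partitions are nested. Choose a representative in each nonempty cell, and let $e^{(j)}_\lambda$ be the value of $e$ at the representative of the cell containing $\lambda$.

For $j\ge1$, the difference $e^{(j)}-e^{(j-1)}$ takes at most $4^j$ values. Each has $L^2$ norm at most $2^{1-j}$ and, by Lemma 1, $W^{N(d+1)}$ norm at most $C$. By interpolation, each has $W^N$ norm at most $C2^{-jd/(d+1)}$. For this difference, the right side of (10) is at most
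$$C\,2^{-jd/(d+1)}\,2^{j(d-1)/(d+1)}=C\,2^{-j/(d+1)},$$
which is summable in $j$. The constant function $e^{(0)}$ is covered by (10) with $R=1$. The same interpolation gives $e^{(j)}_\lambda\to e_\lambda$ in $W^N$, so Minkowski's inequality and Fatou's lemma complete the proof. ∎

**Proof of Theorem 1.**

**Step 1: decomposition over scales.** Let $k_\tau$ be the integral (2) restricted to $0<u<\tau$, and let $T_\tau$ be its operator on $L^2(q)$. For $z\in\mathbb R^d$, use the coordinate $\zeta=x/\sqrt\tau-z$. With $c=\pi^{-d/2}/\Gamma(\nu)$, the kernel $k_\tau$ has, in this coordinate, the spectral density
$$\sigma_\tau(\xi)=c\,\tau^\nu\,\Phi(\tau+|\xi|^2),\qquad\Phi(v)=\int_0^1u^{\nu+d/2-1}e^{-uv}\,du .$$
Since $|\Phi^{(i)}(v)|\asymp(1+v)^{-\nu-d/2-i}$ for $v\ge0$, condition (7) holds uniformly in $\tau$. We apply Lemmas 1 and 2 in the coordinate $\zeta$.

A Gaussian integral gives
$$\tau\partial_\tau k_\tau(x,x')=\int g_{\tau,z}(x)g_{\tau,z}(x')\,dz,\qquad g_{\tau,z}=(c\,\tau^\nu e^{-\tau})^{1/2}e^{-|\zeta|^2/2}.$$
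Moreover $g_{\tau,z}=Uh_\tau$, where
$$h_\tau(\xi)=(2\pi)^{-d/2}e^{-(\tau+|\xi|^2)/2}\,\Phi(\tau+|\xi|^2)^{-1/2},\qquad\|h_\tau\|_{W^N}\le C_Ne^{-\tau/4}.$$
Define
$$r=r_{\lambda,\tau,z}=\lambda^{1/2}(T_\tau+\lambda)^{-1}g_{\tau,z}=Q_\lambda h_\tau .$$
Differentiating the resolvent gives $\tau\partial_\tau[T_\tau(T_\tau+\lambda)^{-1}]=\int r\otimes r\,dz$. Since $T_\tau$ runs from $0$ to $T$ continuously in norm,
$$
w^q_\lambda(x,x')=\int_0^\infty\!\!\int r(x)r(x')\,dz\,\frac{d\tau}\tau\qquad(q\otimes q)\text{-a.e.} \tag{11}
$$
The integral converges absolutely in $L^2(q\otimes q)$, because taking traces gives $\iint\|r\|_q^2\,dz\,d\tau/\tau={\rm tr}\,T(T+\lambda)^{-1}<\infty$.

**Step 2: the size of one piece.** Put $a_\lambda(\tau,z)=\|\langle\zeta\rangle^{d+1}r\|_q^2$. We claim that
$$
a_\lambda\le Ce^{-\tau/2}\min(1,\tau^\nu/\lambda),\qquad\int_0^\infty a_\lambda\frac{d\lambda}\lambda\le Ce^{-\tau/2}. \tag{12}
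$$
The integral bound is Lemma 2, and $a_\lambda\le Ce^{-\tau/2}$ is Lemma 1. For the remaining bound, let $e=E_\lambda h_\tau$. Pointwise, for $N\in\{0,d+1\}$,
$$|\zeta_l^NUe|=|UM_l^Ne|\le C\|\sigma_\tau\|_{L^1}^{1/2}\|e\|_{W^N}\le C\tau^{\nu/2}e^{-\tau/4}.$$
Since $r=\lambda^{-1/2}Ue$ and $q$ has mass one, (12) follows.

**Step 3: reweighting.** Let $dq'=\theta\,dq$ with $1/B\le\theta\le B$, and mark the objects belonging to $q'$ with primes. We have $T'_\tau f=T_\tau(\theta f)$ and $(T'_\tau+\lambda)r'=(T_\tau+\lambda)r$. Hence
$$r'=r+T'_\tau(T'_\tau+\lambda)^{-1}\big[(\theta^{-1}-1)r\big].$$
Lemma 1 for the design $q'$, with $h=0$, gives $a'_\lambda\le C_B\,a_\lambda$.

For constant $\theta$ we have $a'_\lambda=a_{\lambda/\theta}$. Thus $a_{2^{-j}}\le Ca_\lambda$ for $\lambda\in[2^{-j},2^{1-j}]$, and (12) implies
$$
\sum_{j\in\mathbb Z}a_{2^{-j}}\le Ce^{-\tau/2},\qquad\sum_{j=1}^Ja_{2^{-j}}\le Ce^{-\tau/2}\min(1,2^J\tau^\nu). \tag{13}
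$$

**Step 4: parts (a) and (b).** Let $\chi=\langle\zeta\rangle^{-d}$. The integral $\int\chi^2dz$ is finite and independent of $x$ and $\tau$. Also $|x-x'|\le\sqrt\tau\langle\zeta\rangle\langle\zeta'\rangle$, where $\zeta'=x'/\sqrt\tau-z$. Take absolute values in (11) for $q'$, and use Cauchy–Schwarz and Step 3:
$$
S_\lambda(q;|x-x'|)\le C\int_0^\infty\!\!\int\sqrt\tau\,a_\lambda\,\|\chi\|_q^2\,dz\,\frac{d\tau}\tau, \tag{14}
$$
$$
S_\lambda(q;f\otimes g)\le C\int_0^\infty\!\!\int a_\lambda\,\|\chi f\|_q\|\chi g\|_q\,dz\,\frac{d\tau}\tau .
$$
Sum over $\lambda=2^{-j}$, using (13) and $\int\|\chi f\|_q\|\chi g\|_q\,dz\le C\|f\|_q\|g\|_q$. Parts (a) and (b) then follow from
$$\int_0^\infty\sqrt\tau\,e^{-\tau/2}\frac{d\tau}\tau<\infty,\qquad\int_0^\infty\min(1,2^J\tau^\nu)\,e^{-\tau/2}\frac{d\tau}\tau\le CJ .$$

**Step 5: part (c).** Fix $(\tau,z)$ and write $Uh(x)=\langle h,v_x\rangle$, where $x\mapsto v_x\in L^2(d\xi)$ is continuous. For any design $q$ and any set $G$ of positive mass, the choice $f=\mathbf 1_G/q(G)$ gives
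$$
\langle v_x,E_\lambda v_x\rangle=\min_f\big\{\|v_x-U^*f\|^2+\lambda\|f\|_q^2\big\}\le\sup_{x'\in G}\|v_x-v_{x'}\|^2+\frac\lambda{q(G)}. \tag{15}
$$
Now use the designs $q_n$. If $G$ is an open ball centered at $x\in{\rm supp}\,q$, then $\liminf q_n(G)\ge q(G)>0$. By (15), $E_{\lambda_n}\to0$ strongly on the closed span of $\{v_x:x\in{\rm supp}\,q\}$. On the orthogonal complement $Q_{\lambda_n}$ vanishes, because ${\rm supp}\,q_n\subseteq{\rm supp}\,q$.

Since $Q_\lambda^*Q_\lambda\preceq E_\lambda$, we get $\|r\|_{q_n}\to0$. By Cauchy–Schwarz and Lemma 1,
$$a_{\lambda_n}\le\|r\|_{q_n}\,\|\langle\zeta\rangle^{2d+2}r\|_{q_n}\to0 .$$
For fixed $\tau$, the measures $\|\chi\|_{q_n}^2dz$ have constant mass and densities at most one. They are tight because $(q_n)$ is tight. Together with (12), this shows that the inner integral in (14) tends to zero. Dominated convergence in $\tau$ proves (c). ∎

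To apply Theorem 1, let $m$ be any measurable map into the unit ball of $\mathcal H_{\mathcal Y}$. With suprema over $q/B\le q'\le Bq$, define
$$O_\lambda(q,m)=\sup_{q'}\iint\bar w^{q'}_\lambda(x,x')\|m(x)-m(x')\|\,dq'dq',\qquad V_\lambda(q)=\sup_{q'}\int\lambda w^{q'}_\lambda(x,x)\,dq'.$$
Both quantities are at most $2B$.

**Lemma 3.** *(i) As $\lambda\to0$, $V_\lambda(q)\to0$ uniformly over any tight family of probability measures.*

*(ii) For every probability measure $q$ and every Lipschitz map $m_0$,*
$$\frac1J\sum_{j=1}^JO_{2^{-j}}(q,m)\le C\Big(\frac{{\rm Lip}(m_0)}J+\|m-m_0\|_q\Big)+\frac4J\sum_{j=1}^JV_{2^{-j}}(q).$$

*(iii) In the setting of Theorem 1(c), if $m$ is continuous on ${\rm supp}\,q$, then $O_{\lambda_n}(q_n,m)\to0$.*

*Proof.* (i) Choose a cube whose complement has mass at most $\epsilon$ for the whole family. Split it into $N$ cells on which $\|\phi(x)-\phi(x')\|^2\le\epsilon$. Inequality (15) holds for any feature map, and for $\phi$ its left side is $s(x)$. Integrating it over each cell gives $V_\lambda\le2B\epsilon+N\lambda$.

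(ii) If $s(x)\le1/2$, then $\bar w\le2|w|$ by (5). Otherwise the inner integral in $O_\lambda$ is at most $2\le4s(x)$. Therefore
$$O_\lambda\le2S_\lambda(q;\|m(x)-m(x')\|)+4V_\lambda .$$
With $f(x)=\|m(x)-m_0(x)\|$ we have $\|m(x)-m(x')\|\le{\rm Lip}(m_0)|x-x'|+f(x)+f(x')$. Apply Theorem 1(a) to the first term and Theorem 1(b) to the other two.

(iii) Choose a ball with $q_n$-mass at least $1-\epsilon$ for all $n$. By boundedness and local uniform continuity, there is $L$ such that $\|m(x)-m(x')\|\le\epsilon+L|x-x'|$ for all $x,x'\in{\rm supp}\,q$ with $x$ in the ball. As in (ii),
$$O_{\lambda_n}(q_n,m)\le3B\epsilon+2LS_{\lambda_n}(q_n;|x-x'|)+4V_{\lambda_n}(q_n).$$
Apply Theorem 1(c) and (i). ∎

**Proof of Theorem 2.** Add an independent pair $(x_0,y_0)$ to the sample. Let $q_n$ be the empirical measure of $x_0,\dots,x_n$, and take $B=2$ and $q'=\frac{n+1}nq_n$. For the enlarged Gram matrix $K$, the matrix $H=K(K+n\lambda I)^{-1}$ has entries $w^{q'}_\lambda(x_i,x_l)/n$. Block inversion and $H^2\preceq H$ give
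$$\alpha_i(x_0)=\frac{H_{0i}}{1-H_{00}},\qquad\sum_{i=0}^nH_{0i}^2\le H_{00}\le\frac1{n\lambda}.$$

Let $\bar H_{0\cdot}$ be the thresholded row, and put
$$\tilde\mu=\sum_{i=0}^n\bar H_{0i}\psi(y_i)=\bar H_{00}\psi(y_0)+(1-\bar H_{00})\hat\mu_\lambda(x_0).$$
On the event $s(x_0)\le1/2$, (5) gives $\bar H_{0i}\le2|H_{0i}|$. On this event $\|\tilde\mu-\hat\mu_\lambda(x_0)\|\le4/(n\lambda)$, and conditional independence gives
$$\mathbb E\Big[\big\|\textstyle\sum_i\bar H_{0i}(\psi(y_i)-m(x_i))\big\|^2\ \Big|\ x_0,\dots,x_n\Big]\le4/(n\lambda).$$
Off this event the error is at most $2\le4s(x_0)$.

By exchangeability, the expectations of $\sum_i\bar H_{0i}\|m(x_i)-m(x_0)\|$ and $s(x_0)$ are at most $\mathbb EO_\lambda(q_n,m)$ and $\mathbb EV_\lambda(q_n)$ respectively. Thus, for $n\lambda\ge1$,
$$\mathcal R_n(\lambda)\le\mathbb E\big[O_\lambda(q_n,m)+4V_\lambda(q_n)\big]+6(n\lambda)^{-1/2}.$$

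Almost surely, $q_n\to p_X$ weakly and ${\rm supp}\,q_n\subseteq{\rm supp}\,p_X$. Part (b) follows from Lemma 3(i), (iii) and bounded convergence.

For (a), the grid average of $(n\lambda)^{-1/2}$ is $O(1/J_n)$. By Lemma 3(i) and (ii), the upper limit of the average risk is at most $C\|m-m_0\|_{p_X}$. This can be made arbitrarily small, since $m$ is an $L^2(p_X)$ limit of Lipschitz maps into the unit ball. ∎

**Proof of Corollary 1.** The validation loss lies in $[0,4]$. Given the training sample, its mean is $\|\hat\mu_\lambda-m\|_{p_X}^2$ plus a constant independent of $\lambda$. Hoeffding's inequality and a union bound give
$$\mathbb E\|\hat\mu_{\hat\lambda}-m\|^2_{p_X}\le2\min_{1\le j\le J_n}\mathcal R_n(2^{-j})+C\sqrt{\log(2J_n)/n}\to0.\qquad∎$$

The remaining proofs use a uniform law of large numbers and the elementary inequality
$$
\Big\|\frac{u'}{z'}-\frac uz\Big\|\le\frac{\|u-u'\|+|z-z'|}z\qquad(z,z'>0,\ \|u'\|\le z'). \tag{16}
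$$

**Lemma 4.** *Fix two separable RKHSs with kernels bounded by one. Let $\Xi_n$ be the supremum of the absolute difference between the sample mean and the expectation of $f_1f_2f_3$. Here each factor is the constant $1$, a function in either unit ball, or the positive part of such a function. Then $\mathbb E\,\Xi_n\le Cn^{-1/2}$ for an absolute constant $C$.*

*Proof.* There are finitely many types of product, and each is a $\sqrt3$-Lipschitz function of at most three coordinates in $[-1,1]$. By [20, Cor. 4], composing with an $L$-Lipschitz function gives a Rademacher average at most $\sqrt2L$ times the sum of those of the coordinate classes. Each unit ball has Rademacher average at most $n^{-1/2}$. Apply symmetrization to the products and to their negatives. ∎

**Proof of Theorem 3.**

**Step 1: population weights.** Let $\theta$ be the angle between $x$ and $x'$. For uniform $x'$, it has density $\frac2\pi\sin^2\theta$. The projection onto spherical harmonics of degree $j-1$ has kernel $j\sin(j\theta)/\sin\theta$.

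Differentiating the Bessel expansion $e^{\gamma\cos\theta}=I_0(\gamma)+2\sum_{j\ge1}I_j(\gamma)\cos j\theta$ shows that the corresponding eigenvalue of $k$ is $\ell_j=2e^{-\gamma}I_j(\gamma)/\gamma$. The sequence $I_j(\gamma)$ is strictly decreasing and its successive ratios tend to zero. So $\ell_{j+1}\le\varrho\,\ell_j$ for all $j$, with some $\varrho<1$.

Put $t_j=\ell_j/(\ell_j+\lambda)$, $b_j=jt_j$ and $b_0=b_{-1}=0$. The image of the signed measure $w(x,x')\,p_X(dx')$ under $\theta$ has density
$$F(\theta)=\frac2\pi\sin\theta\sum_{j\ge1}b_j\sin j\theta=\frac1\pi\sum_{j\ge0}(b_{j+1}-b_{j-1})\cos j\theta .$$
Let $L$ be the first index with $\ell_L\le\lambda$. The $t_j$ decrease, with $t_j\ge1/2$ for $j<L$ and $t_j\le\varrho^{j-L}$ for $j\ge L$. Summation by parts gives $\sum_j|b_{j+1}-b_j|\le2\sum_jt_j\le CL$, so $\|F\|_\infty\le CL$.

For a lower bound, fix an integer $l\ge1$ with $2l\varrho^{2l-1}\le1/8$. If $L\ge2$, then $b_{L-1}\ge L/4$ and $b_{L-1+2l}\le L/8$. Some coefficient $|b_{j+1}-b_{j-1}|$ is therefore at least $L/(8l)$, which gives $\|F\|_1\ge L/(16l)$. If $L=1$ and $\lambda\le1$, then $\|F\|_1\ge\int F=t_1\ge\ell_1/(1+\ell_1)$.

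Since $\int F>0$, in both cases $\int F^+\ge\|F\|_1/2\ge c_1L$. Thus the thresholded angular density $F^+/\int F^+$ is bounded by a constant $C_1$ independent of $\lambda$. At least half its mass lies at angles $\theta\ge1/(2C_1)$. Hence, for some $c>0$,
$$
\int\bar w(x,x')k(x,x')\,dp_X(x')\le1-2c\qquad(x\in S^3,\ \lambda\le1). \tag{17}
$$

**Step 2: sample weights.** Let $\mathcal C=\mathcal C_{p_X}$, let $\mathcal C_n$ be its empirical version, and put $R=(\mathcal C+1/n)^{-1/2}$. On the sphere, $\|R\phi(x)\|^2$ is a constant $\mathcal N$, equal to $\sum_jj^2t_j$ at $\lambda=1/n$. Thus $\mathcal N=O(\log^3n)$. A variance bound in Hilbert–Schmidt norm gives
$$\Delta:=\|R(\mathcal C_n-\mathcal C)R\|=O_p(\mathcal N/\sqrt n).$$
When $\Delta\le1/2$, a Neumann series shows that the empirical equivalent kernel satisfies $|\hat w-w|\le2\Delta\mathcal N$, for all $\lambda\ge1/n$ and all pairs of points on the sphere.

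Each $w(x,\cdot)/\mathcal N$ lies in the unit ball of the RKHS with feature map $R\phi/\sqrt{\mathcal N}$. By Lemma 4, the sample means of $\hat w^+(x,\cdot)$ and $\hat w^+(x,\cdot)k(x,\cdot)$ therefore differ from their population counterparts by $O_p(\mathcal N^2/\sqrt n)$, uniformly in $x$ and $\lambda$.

The population normalizer is at least $c_1$. So (16) and (17) give $\sum_i\bar\alpha_i(x)k(x,x_i)\le1-c$ uniformly, with probability tending to one. Finally,
$$\|\hat\mu_\lambda(x)-\phi(x)\|\ge1-\langle\hat\mu_\lambda(x),\phi(x)\rangle\ge c.\qquad∎$$

We return to the Matérn kernel. For $b\in\mathcal H_{\mathcal Y}$, let $P_b$ be the probability measure proportional to $b^+(y)\,p(dx,dy)$. Let $q_b$ be its $X$-marginal and $m_b$ its conditional embedding. Let $\hat\mu_{b,\lambda}$ be the estimator (4) with prior weights $\beta_i=b(y_i)/n$.

**Lemma 5.** *Let $\Xi_n$ be defined from $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$. Simultaneously for all $b$ with $\int b^+dp_Y\ge1/2$, all $\lambda\le1$ and all $x$,*
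$$\|\hat\mu_{b,\lambda}(x)-m_b(x)\|\le\int\bar w(x,x')\|m_b(x')-m_b(x)\|\,dq_b(x')+4s(x)+\frac{32\|b\|\,\Xi_n}{\lambda^2},$$
*where $\bar w$ and $s$ belong to the design $q_b$.*

*Proof.* Put $\epsilon=4\|b\|\Xi_n$ and $\hat P_b=\sum_i\bar\beta_i\delta_{(x_i,y_i)}$. We may assume $s(x)\le1/2$ and $\epsilon<2$, since otherwise the claim is trivial. In particular some $\beta_i$ is positive.

By (16), the means of $f_2f_3$ under $\hat P_b$ and $P_b$ differ by at most $\epsilon$, for all factors allowed in Lemma 4. The two covariance operators on $\mathcal H_{\mathcal X}$ thus differ by at most $\epsilon$ in norm. The two equivalent kernels then differ by at most $\epsilon/\lambda^2$.

Also $\|w(x,\cdot)\|_{\mathcal H_{\mathcal X}}\le1/\lambda$. It follows that $\sum_i\alpha_i^+(x)\psi(y_i)$ is within $2\epsilon/\lambda^2$ of $\int w^+(x,x')m_b(x')\,dq_b(x')$, and that $\sum_i\alpha_i^+(x)$ is within $2\epsilon/\lambda^2$ of $Z(x)$. Apply (16) with $Z(x)\ge1/2$. ∎

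**Proof of Theorem 4.** As observed in [6], $\beta_i=b(y_i)/n$ for the density ratio estimate $b=(\hat{\mathcal C}+\eta)^{-1}\hat\pi$. Let $r_\pi=d\pi/dp_Y$ and $b_\eta=(\mathcal C_{YY}+\eta)^{-1}\pi_Y$. The spectral theorem and the density of $\mathcal H_{\mathcal Y}$ give $\|b_\eta\|\le\eta^{-1/2}\|r_\pi\|_{p_Y}$ and $b_\eta\to r_\pi$ in $L^2(p_Y)$. Moreover,
$$b-b_\eta=(\hat{\mathcal C}+\eta)^{-1}\big[\hat\pi-\pi_Y+(\mathcal C_{YY}-\hat{\mathcal C})b_\eta\big],$$
and the bracket is $O_p((n\eta)^{-1/2})$.

With probability tending to one, $\mathcal C_{YY}\preceq\hat{\mathcal C}+\eta$, and then $\|\mathcal C_{YY}^{1/2}(\hat{\mathcal C}+\eta)^{-1}\|\le\eta^{-1/2}$. Hence $\|b\|=O_p(\eta^{-1/2})$ and $\|b-r_\pi\|_{p_Y}=o_p(1)$. Since $r_\pi\ge0$, it follows that $\int b^+dp_Y\to1$ and that $P_b\to p^\pi$ in total variation, both in probability.

For a map $g$ into the unit ball, $\|m_b-g\|^2_{q_b}$ is the excess risk of $g$ under $P_b$ for the loss $\|\psi(y)-g(x)\|^2\in[0,4]$. It therefore converges to $\|\mu^\pi-g\|^2_{p^\pi_X}$.

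Integrate Lemma 5 against $q_b$, average over the grid, and apply Lemma 3(ii) with $B=1$ and a Lipschitz map $m_0$ into the unit ball. The sampling term is $O_p(4^{J_n}/\sqrt{n\eta})=o_p(1)$. The averages of $V_\lambda(q_b)$ vanish by Lemma 3(i), applied along subsequences on which $P_b$ converges almost surely. Thus
$$\frac1{J_n}\sum_{j=1}^{J_n}\int\|\hat\mu_{b,2^{-j}}-m_b\|\,dq_b\le C\|\mu^\pi-m_0\|_{p^\pi_X}+o_p(1).$$
Taking $g=\mu^\pi$ above lets us replace $m_b$ by $\mu^\pi$. Convergence in total variation then lets us replace $q_b$ by $p^\pi_X$. Finally, let $m_0$ approach $\mu^\pi$. ∎

**Proof of Theorem 5.**

**Step 1: prediction.** Write $\rho(y,y')=\langle\psi(y'),A\psi(y)\rangle$ with $A$ Hilbert–Schmidt. Then $\mathbb E\hat{\mathcal C}_+=\mathcal C_{YY}A\,\mathcal C_{YY}$, so $\hat{\mathcal C}_+-\hat{\mathcal C}A\hat{\mathcal C}=O_p(n^{-1/2})$. Put $\Pi_\eta=\mathcal C_{YY}(\mathcal C_{YY}+\eta)^{-1}$. Since $\hat{\mathcal C}(\hat{\mathcal C}+\eta)^{-1}-\Pi_\eta=O_p(n^{-1/2}\eta^{-1})$, (6) gives
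$$\hat A=\Pi_\eta A\Pi_\eta+O_p(n^{-1/2}\eta^{-2}).$$
By injectivity, $\Pi_\eta\to I$ strongly. As $A$ is compact, $\epsilon_n:=\|\hat A-A\|\to0$ in probability. All filtering errors are at most $2$, so we may work on the event $\epsilon_n\le1/(2\kappa)$.

**Step 2: one update, uniformly over beliefs.** Let $\mathcal M$ be the set of embeddings of probability measures on $\mathcal Y$. Its image $A\mathcal M$ consists of probability densities with values in $[1/\kappa,\kappa]$. It is totally bounded in $\mathcal H_{\mathcal Y}$, and hence in the supremum norm. Fix a $\delta$-net $u^1,\dots,u^N\in A\mathcal M$.

For $\mu\in\mathcal M$, the function $b=\hat A\mu$ satisfies
$$\|b-A\mu\|_\infty\le\epsilon_n,\qquad\|b\|\le\|A\|+1,\qquad\int b^+dp_Y\ge\tfrac12,\qquad \frac{p_X}{4\kappa}\le q_b\le4\kappa\,p_X .$$
Define all the $m_b$ through one fixed version of $p(dy\mid x)$. By (16),
$$
\sup_x\|m_b(x)-m_u(x)\|\le2\kappa\|b-u\|_\infty\qquad(b>0,\ u\in A\mathcal M). \tag{18}
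$$
Lemma 5 and (18), with $B=4\kappa$, now give
$$D_n:=\sup_{\mu\in\mathcal M}\int\|\hat\mu_{\hat A\mu,\lambda}-m_{A\mu}\|\,dp_X\le C\Big(\delta+\epsilon_n+\sum_{l=1}^NO_\lambda(p_X,m_{u^l})+V_\lambda(p_X)+\frac{\Xi_n}{\lambda^2}\Big). \tag{19}$$

**Step 3: propagation of errors.** We follow the Hilbert metric method of [21]. Let $u_t=A\mu_{t-1}$ and $\hat u_t=A\hat\mu_{t-1}$. Both belong to $A\mathcal M$, the second because the weights are thresholded. The exact filter satisfies $\mu_t=m_{u_t}(X_t)$.

Put $e_t=\|\hat\mu_t-m_{\hat u_t}(X_t)\|$. Given the training data and the past observations, the law of $X_t$ is at most $\kappa p_X$. Hence $\mathbb E[e_t\mid\text{training data}]\le\kappa D_n$.

Let $d_H(u,v)=\log\sup(u/v)+\log\sup(v/u)$. Since the elements of $A\mathcal M$ are probability densities with values in $[1/\kappa,\kappa]$, they satisfy
$$\kappa^{-1}\|u-v\|_\infty\le d_H(u,v)\le2\kappa\|u-v\|_\infty .$$
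Birkhoff's theorem [22] states that a positive linear map whose image has $d_H$-diameter $\Delta$ contracts $d_H$ by the factor $\tanh(\Delta/4)$. For each $x$, the map $u\mapsto\int\rho(y,\cdot)u(y)\,p(dy\mid x)$ has $\Delta\le4\log\kappa$, and its value is proportional to $Am_u(x)$. Therefore
$$d_H(\hat u_{t+1},u_{t+1})\le\tanh(\log\kappa)\,d_H(\hat u_t,u_t)+2\kappa\|A\|\,e_t .$$
By (18), $\|\hat\mu_t-\mu_t\|\le e_t+2\kappa^2d_H(\hat u_t,u_t)$. Summing a geometric series gives
$$\sup_t\mathbb E\big[\|\hat\mu_t-\mu_t\|\ \big|\ \text{training data}\big]\le C\big(D_n+\|\hat\mu_0-\mu_0\|\big).$$

Insert (19) and take expectations, using Lemma 4 and $\mathbb E\|\hat\mu_0-\mu_0\|\le n^{-1/2}$.

For (a), Lemma 3(i), (ii) and Lipschitz approximation of each $m_{u^l}$ show that the grid averages of all terms except $\delta$ tend to zero.

For (b), the continuity assumptions make each $m_{u^l}$ continuous on ${\rm supp}\,p_X$. Lemma 3(i) and (iii), with $q_n=p_X$, give the same conclusion along $\lambda_n$.

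In both cases, letting $\delta\to0$ completes the proof. ∎
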